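# Zigzag and Spiral Sweeps Detect Smart Evaders in a Large Disk Within $(r/R_0)^{2/3-o(1)}V_T$ of the Area Bound on Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line sensor of length $2r$, whose center has speed at most $V_s$, must detect all evaders that start in a disk of radius $R_0$ and have speed at most $V_T$. Comparing areas gives the benchmark $V_{LB}=\pi R_0V_T/r$. The improved spiral protocol of Francos and Bruckstein needs about $V_{LB}+2V_T$. We prove that, when $R=R_0/r$ is sufficiently large, a speed of $V_{LB}+O((\ln R/R)^{2/3})V_T$ suffices. The protocol first carves a long ramp into the evader region with zigzag sweeps, and then spirals. It turns the sensor at angular rates $O(V_s/r)$, and it applies to a disk sensor without any turning. For large $R$ we also show that no protocol, however it turns, succeeds below $V_{LB}-O(\ln R/R)V_T$. Between the new speed and $V_{LB}+2V_T$, our search time is optimal to leading order. We do not prove that the exponent $2/3$ is optimal.

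## 1 Introduction

This paper asks how slowly one line formation can move and still be certain to detect every smart evader. We use the model of Francos and Bruckstein [1, 2]. Evaders start anywhere in a disk of radius $R_0$, know the search plan, and follow arbitrary paths of speed at most $V_T$. The sensor is a closed segment of length $2r$ that detects on contact. A *protocol* is a continuous motion of this segment, whose center starts at a chosen point of the disk and has speed at most $V_s$. Speed is measured only at the center, and turning is unrestricted.

The *evader region* is the set of possible positions of undetected evaders. *Confinement*, in its weakest sense, means keeping this region bounded. *Complete detection* means making it empty. Protocols are compared by the speed they need and the time they take. We write
$$R=\frac{R_0}{r},\qquad V_{LB}=\pi RV_T,\qquad V_s=V_{LB}+\Delta\cdot V_T .$$
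The main result of [1] is the improved spiral protocol, whose critical speed has $\Delta=2+O(1/R)$.

**Contributions.** The following hold for an absolute constant $C$ and all sufficiently large $R$.

- Complete detection is possible whenever $\Delta\ge C(\ln R/R)^{2/3}$ (Theorem 2). The sensor turns at rates $O(V_s/r)$, and evaders may temporarily be up to $5rR^{1/3}$ outside the initial disk.
- Confinement is impossible if $\Delta\le -C\ln R/R$, even with a disk sensor of radius $r$ (Theorem 1).
- For $C(\ln R/R)^{2/3}\le\Delta\le2$, the optimal detection time is $\frac{R_0}{V_T}\left(\ln\frac R\Delta+O(1)\right)$, and our protocol achieves this (Theorems 1 and 2).

The constants are large. No gain is claimed for the example $R=10$ of [1].

**Comparison to Related Research.** The bound $V_{LB}$ is derived in [2] and restated in [1]. That derivation does not treat a rapidly turning sensor, or the part of the perimeter that the sensor shields. Theorem 1 is not a numerical improvement on it. Its role is to show that the benchmark survives both effects up to a negligible error, and to bound the time.

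McGee and Hedrick [3] search with a disk sensor along spiral and straight sections. The natural circuit of that kind has $\Delta$ of order $R^{-1/2}$ (Section 6), which Theorem 2 also improves. Pincer protocols [4] need at least two sweepers. In the moving-set model of [5], cleaning effort can be spread along the boundary, which a single short sensor cannot do.

Several ideas are borrowed. Tracking the wavefront along a spiral comes from [1, 3]. Theorem 1 uses Hélein's calibration for the isoperimetric inequality [6]. Layers of fixed thickness fill a slightly wider gap by buckling in smectic liquid crystals [7], and a cubic cost for folds appears in [8]. The schedule in Section 5 follows the binary-counter method of [9].

## 2 Zigzag and Spiral Sweep Protocols

From now on $r=V_T=1$, and $v=V_s=\pi R+\Delta$. All constants are absolute, and $R$ is sufficiently large. The next two paragraphs are motivation only.

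One spiral revolution leaves a step of height $2$ in the boundary of the evader region. The improved spiral pays for this step in every revolution. If the step is replaced by a ramp of length $L$, the cost in speed falls to order $1/L$. Filling the step in concedes an area of order $L$, which costs speed of order $L/R$. The best balance between these two costs is $R^{-1/2}$.

We cut the ramp out instead. This means removing a layer whose thickness is not a multiple of the sensor length. In a cut of depth $H$, zigzag passes do so while wasting only $O(1/H)$ per unit length. We therefore let one arc of the region grow into a bump of height about $k$, and then cut through it. Keeping the flanks of the bump smooth wastes $O(k\ln^2k)$ in total. The resulting excess speed has order $(k\ln^2k+L/k)/R+1/L$.

Accordingly, let $k=2^n$ be the largest power of two not exceeding $(R/\ln^4R)^{1/3}$. Put $L=k^2\ln^2R$ and $B=k\ln^2R$. Then
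$$kL\le \frac{R}{\ln^2R},\qquad \frac Lk=B,\qquad \frac BR\asymp\frac1L\asymp\Big(\frac{\ln R}{R}\Big)^{2/3}. \tag{1}$$

**Paper Organization.** Section 3 proves the lower bounds. Section 4 develops zigzag sweeps, and Section 5 assembles the protocol. Section 6 compares it with earlier ones.

## 3 A Universal Bound on Speed and Sweep Time

**Theorem 1.** *There is a constant $C$ such that the following holds for large $R$ and any sensor contained in the closed unit disk about its center $c(t)$.*

*(a) If $\Delta\le-C\ln R/R$, no protocol confines the evaders.*

*(b) If $\ln R/R\le\Delta\le2$, complete detection takes time at least $R\ln(R/\Delta)-CR$.*

*Proof.* In (a) we may assume $\Delta=-C\ln R/R$. Fix any horizon $T\ge R^2$.

*Smoothing.* Let $\Omega$ be the set of pairs $(z,t)$ reached by evaders that have kept a distance greater than $1$ from $c$. It is a countable union of compact sets. Average its indicator with a narrow smooth kernel, in space and forward in time, to get a function $0\le\rho\le1$. Let $D(t)$ be the disk of radius $1+R^{-2}$ about $c(t)$, with outer normal $\mathbf n$. Evaders away from the sensor can move in any direction, so $\rho_t\ge|\nabla\rho|$ outside $D$. Put
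$$\mu=\rho\,1_{D^c},\quad A=\int\mu,\quad m=\int_{D^c}\rho_t,\quad J=\int_{\partial D}\rho\,\mathbf n,\quad e=\Big(4\pi\int(\mu-\mu^2)\Big)^{1/2}.$$
For a narrow enough kernel, $\int_0^Te\le1$ and $A(0)=\pi R^2+O(1)$. Also
$$\dot A=m-\dot c\cdot J,\qquad |J|\le2+2R^{-2}. \tag{2}$$

*The unshielded perimeter.* Let $\varphi=\ln|\cdot|*\mu$. Then $\nabla^2\varphi=2\pi\mu$, and $|\nabla\varphi|\le2\sqrt{\pi A}$ by rearrangement. Following [6], consider the orthogonal matrices $K(z)=2zz^{T}/|z|^2-I$. Since $\operatorname{div}K=2z/|z|^2$, we have $K*\nabla\mu=2\nabla\varphi$. Both sides are continuous, because the measure $\nabla\mu$ has no atoms. Hence $\langle\nabla\mu,K*\nabla\mu\rangle=-4\pi\int\mu^2$.

Write $\nabla\mu=\mathbf a+\mathbf b$, where $\mathbf a=1_{D^c}\nabla\rho$ and $\mathbf b$ is the measure $\rho\,\mathbf n$ on $\partial D$. Their masses are at most $m$ and $O(1)$, respectively. Substituting $\mathbf a=\nabla\mu-\mathbf b$ in $m^2\ge-\langle\mathbf a,K*\mathbf a\rangle$ gives
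$$(m+e)^2\ge4\pi A+4\langle\mathbf b,\nabla\varphi\rangle-O(1). \tag{3}$$
In particular, for some constant $C_1$,
$$\dot A+e\ge2\sqrt{\pi A}-2v-C_1. \tag{4}$$

*Shielding averages out.* Put $C_2=2C_1+10$. Consider times $t\le R^2$ before $A$ leaves the window $|A-\pi R^2|\le C_2R$. Across $D$, the field $\nabla\varphi$ varies by $O(1+\int\mu/|z-c|^2)=O(\ln R)$. Let $X=\nabla\varphi(c)/(\pi R)$, so that $|X|\le3$. Taking the square root in (3),
$$m+e\ge2\sqrt{\pi A}+X\cdot J-O(\ln R/R).$$
We have $2|\dot c-X|\le v+|\dot c-X|^2/v\le2v-2\dot c\cdot X/v+9/v$. With (2), this yields
$$\dot A+e\ge\frac{A-\pi R^2}{R}-2\Delta+\frac2v\,\dot c\cdot X-O(\ln R/R).$$

Let $\Phi=\varphi(c)=\int_{D^c}\rho\ln|z-c|$, which is $O(R^2\ln R)$. On the support of $\mu$ we have $\rho_t\ge0$ and $|z-c|\le R^4$. Therefore
$$\dot\Phi\le\pi R\,\dot c\cdot X+4m\ln R+O(1/R),\qquad m\le\dot A+3v.$$
It follows that
$$M=A-\pi R^2+\int_0^te-\frac{2}{\pi Rv}(\Phi-4A\ln R)$$
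satisfies $M=A-\pi R^2+O(\ln R)$ and $\dot M\ge(M-M_*)/R$. Here $M_*=2\Delta R+C'\ln R$ for a constant $C'$. Thus
$$M(t)-M_*\ge(M(0)-M_*)\exp(t/R). \tag{5}$$

*Conclusion.* If $A$ reaches the upper end of the window, (4) shows that $A+\int_0^t e$ then grows at rate at least $1$ until time $T$.

In case (a), a large $C$ gives $M(0)-M_*\ge1$. By (5), $A$ leaves the window through its upper end before time $R^2$. Since $T$ is arbitrary, the evader region is unbounded.

In case (b), (5) gives $M\ge-O(\Delta R)\exp(t/R)$. So $A$ cannot reach the lower end before time $R\ln(1/\Delta)-O(R)$. Define $a$ by $\pi a^2=A+\int_0^te$. By (4), $a\dot a\ge a-R-C_3$ for a constant $C_3$. Detection forces $a\le1$, which takes a further time of at least
$$\int_1^{R-C_2}\frac{a\,da}{R+C_3-a}=R\ln R-O(R).\qquad\blacksquare$$

## 4 The Zigzag Sweep

Assume $0\le\Delta\le2$. For polar coordinates $(s,\theta)$ put
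$$x=R\theta\pmod{2\pi R},\qquad y=s-R-t.$$
An evader is *below* a function $u$ if $y\le u(x)$. Initially all evaders are below $0$.

**Lemma 1.** *Along an evader's path, $y$ never increases. While $s\ge R/2$, we have $|\dot x|\le2$ and $\dot y\le-\dot x^2/8$. If also $|u'|\le P$ along the path, then $y-u(x)$ grows at rate at most $2P^2$.*

*Proof.* Use $(\dot y+1)^2+(s/R)^2\dot x^2\le1$ and $P|\dot x|-\dot x^2/8\le2P^2$. ∎

In this section and in Section 5.1, lengths are Euclidean lengths in the $(x,y)$-plane. The center follows its path in that plane at speed
$$(v-1)/\max\{1,s/R\}, \tag{6}$$
so its true speed is at most $v$. These motions take place at times $O(k)$ and heights $|y|=O(k)$, so the sensor has $|s-R|=O(k)$. An evader that reaches $s\le R/2$ stays below every function used in them, and may be ignored there.

The *tilt* $\phi$ is the angle from the outward radial direction to the sensor, positive toward increasing $x$. Let $(x_c,y_c)$ be the center. The point at signed distance $\eta$ along the sensor's line, for $|\eta|\le2$, has coordinates
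$$x=x_c+\eta\sin\phi+O(|\phi|k/R),\qquad y=y_c+\eta\cos\phi+O(\phi^2/R). \tag{7}$$

### 4.1 A Single Pass

Put $P_0=10^{-3}$ and $\gamma(p)=2\sqrt{1+p^2}$. A *sheet* of slope $p$ is a function $(x,\sigma)\mapsto\text{const}+px-\gamma(p)\sigma$. Its graphs at $\sigma$ and $\sigma+1$ are parallel lines one sensor length apart. Two sheets with different slopes in $[-P,P]$ agree along a line $x=x_0+\lambda\sigma$ with $|\lambda|\le2P$. We call such a line a *crease*.

**Lemma 2.** *Let $R^{-1/2}\le P\le P_0$, and let $I$ be an interval of length between $1$ and $2L$. Let $u$ be continuous on $I\times[0,1]$. Suppose that $\nu$ creases cut this rectangle into pieces, on each of which $u$ is a sheet with slope in $[-P,P]$. Write $u_\sigma=u(\cdot,\sigma)$.*

*There is a pass from either end of $I$ to the other, of length at most*
$$\tfrac12\int_I(u_0-u_1)+O(\nu P^3+1),$$
*with the following property for some $\delta=O(P^2L/R)$. An undetected evader that stays over $I$, at least $1$ from its ends, and starts below $u_0-\delta$, finishes below $u_1+\delta$. The pass may include an initial connecting move of length $O(1)$.*

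*Proof.* Let $m=u_{1/2}$. Both $u_0-m$ and $m-u_1$ lie in $[1,1+P^2]$. Divide $I$ into cells of length between $P/2$ and $P$. Call a cell *bad* if its product with $[0,1]$ meets a crease, and *good* otherwise. There are $O(\nu)$ bad cells.

Over a good cell of slope $p$, the center follows the graph of $m$ with tilt $-\arctan p$. The length travelled is exactly half the integral of $u_0-u_1$ over the cell.

Split each bad cell into five equal parts, and interpolate linearly between these values at the six division points:

| Point | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $y_c-m(x_c)$ | $0$ | $20P^2$ | $20P^2$ | $-20P^2$ | $-20P^2$ | $0$ |
| tilt | $*$ | $-10P$ | $10P$ | $10P$ | $-10P$ | $*$ |

Here $*$ is the tilt in the adjacent good cell, or $0$ if there is none. The path has slope $O(P)$, so its length exceeds the width of the cell by $O(P^3)$. This proves the length bound. The tilt changes by $O(1)$ per unit length, and the pass lasts $O(L/R)$.

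Take $\delta$ to be a large constant times $P^2L/R$, and suppose that an evader violates the claim. By Lemma 1,
$$u_1(x)+\delta/2\le y\le u_0(x)-\delta/2 \tag{8}$$
throughout the pass. At some moment the evader and the center have the same abscissa $x^*$. Let $h=y-m(x^*)$ at that moment. While the center travels a length $\lambda$, the evader moves only $O(\lambda/R)$. For $\lambda=O(P)$ this is $o(P^2)$.

We use the following consequence of (7). Suppose that $|y-y_c|\le3/2$ during some time interval, and that $x-x_c-(y-y_c)\tan\phi$ passes from one side of $[-P/2,P/2]$ to the other. Then at some moment the evader lies on the sensor's line, and it is detected if $|\eta|\le1$. There are three cases.

1. *$|h|<1/2$.* A crossing occurs while $|x_c-x^*|\le1/4$. During that time $|y-y_c|\le0.51$, so $|\eta|<1$.

2. *No bad cell meets $[x^*-2P,x^*+2P]$.* Over this interval $u$ is a single sheet, and $|(y-y_c)\tan\phi|\le1.1P$. So a crossing occurs there. By (7), at that moment $y-m(x)=\eta\sqrt{1+p^2}+O(P^2k/R)$. Now (8) gives $|\eta|<1$.

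3. *A bad cell meets that interval, and $|h|\ge1/2$.* Suppose that $h\ge1/2$. Between points 1 and 2 of that cell,
$$|x-x_c|\le3P+o(P),\qquad 0.49\le y-y_c\le1-15P^2.$$
The swing of the tilt between $-10P$ and $10P$ forces a crossing. There $\eta^2\le9P^2+(1-15P^2)^2+o(P^2)<1$. If $h\le-1/2$, use points 3 and 4 in the same way.

In every case the evader is detected, a contradiction. ∎

### 4.2 Sweeping a Block

Let $1\le H\le k$, and let $I$ be an interval of length $\ell\le L$. A *block of size $H$* over $I$ is the region between two affine functions $f\le g$ such that
$$|f'|,|g'|\le P_0/H,\qquad H-1\le g-f\le8H\ \text{ on } I.$$

**Lemma 3.** *A block can be swept from either upper corner to the other, starting and ending with zero tilt, along a path of length at most*
$$\tfrac12\int_I(g-f)+O\big(H\ln(2H)+\ell/H\big).$$
*An undetected evader that stays within horizontal distance $10$ of $I$, and starts below $g+1/H$, finishes below $f-1/H$.*

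*Proof.* *Reductions.* Extend $I$ by $12$ at both ends, raise $g$ by $2/H$, and lower $f$ by $3/H$. The area changes by $O(H+\ell/H)$. By (1), a path of the stated length takes time $o(1)$, so an evader's abscissa changes by less than $1$. The moves from and to the corners have length $O(H)$. By Lemma 1, it suffices to bring evaders from below the new $g$ to below the new $f+1/H$.

All passes will come from Lemma 2, with $P=P_0/H$ for straight ones. They will satisfy $\sum P^2=O(\ln (2H))$, so $\sum\delta=o(1/k)$ by (1). Raise each pass by its own $\delta$ plus twice the sum of the earlier ones. The conclusion of each pass then gives the hypothesis of the next, and the total loss is less than $1/H$. The same allowance covers the drift of evaders that a pass does not reach. We may thus argue as if $\delta=0$.

If $H$ is below a large constant, $O(1)$ straight passes suffice. So assume that $H$ is large. By symmetry, let $I=[0,\ell]$ and let $g-f$ be nonincreasing. Write $a=g'$ and $b=f'$. If the sweep starts at the right end, first make one straight pass and lower $g$ by $\gamma(a)$. Choose an integer $N\in[H/4,H/4+2]$ such that $N$ full passes from the left end finish at the required end.

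*Cutting a staircase.* Put $d=g-f-2N-5$, which is positive on $I$. For $1\le i\le d(0)/4$, let $x_i$ be the largest $x\in I$ with $d(x)\ge4i$. There are $O(H)$ such indices, and the points $x_i<\ell$ are at least $H$ apart.

For each $i$ in turn, make two straight passes parallel to $g$, from $0$ to $\min\{x_i+8/P_0+3,\ell\}$ and back. Each pass lies directly below the previous one. Afterwards the evaders are below
$$g(x)-4\,\#\{i:x\le x_i+8/P_0\}. \tag{9}$$
The length used is $2\int_I\lfloor d/4\rfloor+O(H+\ell/H)$.

*Flattening the steps.* Let $\mathcal P$ consist of the numbers $P_0/2,P_0/4,\dots$ that are at least $H^{-1/2}$. For $p\in\mathcal P$, the number $\kappa(p)=\gamma(a+p)-\gamma(a)$ lies in $[0.9p^2,1.1p^2]$. For $0\le\sigma\le N$ define
$$Q(x,\sigma)=\min\Big\{4,\ \max\big\{0,\ \max_{p\in\mathcal P}(px-\kappa(p)\sigma)\big\}\Big\},$$
$$S=g-\gamma(a)\sigma-\sum_i\big(4-Q(x-x_i,\sigma)\big),\qquad F=f+\gamma(b)(N-\sigma).$$

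We have $Q=0$ for $x\le0$ and $Q=4$ for $x\ge7\sqrt H$. So near any point at most one summand is nonconstant, and $S$ is made of sheets. The sum lies between $4\lfloor d/4\rfloor$ and $4\lfloor d/4\rfloor+4$, which gives
$$F\le S\le F+10.$$
Moreover, $S(\cdot,0)$ is at least (9). The staircase has used length at most $\frac12\int_I(g-S(\cdot,0))+O(H+\ell/H)$.

Suppose that $0<Q<4$ and that $p$ attains the inner maximum. If $p/2\in\mathcal P$, comparison with $p/2$ gives $Q\ge(\kappa(p)-2\kappa(p/2))\sigma\ge0.35p^2\sigma$. Otherwise $p^2<4/H$. In both cases
$$p^2\sigma\le12. \tag{10}$$

*Buckling.* Let $q=\sqrt{30/N}$. Let $z(x)$ be a zigzag with slopes $\pm q$ that bounces between $F(\cdot,0)+26$ and $F(\cdot,0)+27$. Its pieces have length of order $\sqrt H$. Put
$$Z=z-\gamma(q)\sigma,\qquad u=\max\{F,\min\{S,Z\}\}.$$
Since $29\le N(\gamma(q)-\gamma(b))\le30$, we have $Z\ge F+11$ for $\sigma\le N/2$, and $Z\le F$ at $\sigma=N$. Hence $u=S$ for $\sigma\le N/2$, and $u(\cdot,N)=f$.

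Apply Lemma 2 to $u$ on $j-1\le\sigma\le j$, for $j=1,\dots,N$. This brings the evaders below $f$. By (10), we can use $P_j=\min\{P_0,C/\sqrt j\}$, so $\sum P_j^2=O(\ln H)$, as required above.

*Counting creases.* The maximum in $Q$ is a convex function whose pieces are $O(\ln H)$ sectors, each cut at most once by the level $4$. So $\nu_j=O(H\ln H)$ for $j\le N/2$.

For $j>N/2$, (10) leaves only $O(1)$ members of $\mathcal P$ active. Then only $O(1)$ sheets occur over any interval of length $\sqrt H$, so $\nu_j=O(\ell/\sqrt H+1)$. Therefore
$$\sum_{j=1}^N(\nu_jP_j^3+1)=O(H\ln H+\ell/H).$$
The area terms in Lemma 2 add up to $\frac12\int_I(S(\cdot,0)-f)$. Adding the staircase completes the proof. ∎

## 5 The Ramped Spiral Sweep Protocol

**Theorem 2.** *There is a constant $C$ such that, for large $R$ and $\Delta\ge C(\ln R/R)^{2/3}$, a line sensor can detect all evaders. It turns at angular rate $O(v)$, and undetected evaders stay within radius $R+5R^{1/3}$. If also $\Delta\le2$, the search takes time at most $R\ln(R/\Delta)+CR$.*

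A disk sensor of radius $1$ contains the segment, so the theorem holds for it too. In the proof we may assume $\Delta\le2$. The protocol has three stages.

### 5.1 Carving the Ramp

Call $L<x<2\pi R$ the *main arc*. Put $\xi=\min\{x,L-x\}$ on $[0,L]$, and $\xi=0$ on the main arc. Let $\xi_l=2000\cdot4^l$, and note that $\xi_n<L/2$. Divide $[0,L]$ into:

- two *feet*, where $\xi\le\xi_0$;
- *zone $l$*, for $0\le l<n$, consisting of the two intervals where $\xi_l\le\xi\le\xi_{l+1}$;
- *zone $n$*, where $\xi\ge\xi_n$.

For $l<n$, let $\beta_l$ be $0$ for $\xi\le\xi_l$, $1$ for $\xi\ge\xi_{l+1}$, and linear in between. For $0\le j<k$ with binary digits $b_l(j)$, define
$$U_j=-4j+4\sum_{l<n}b_l(j)\,2^l\beta_l .$$
Then $U_0=0$. These profiles are flat on the main arc and the feet, and have slope at most $P_02^{-l}$ in zone $l$. The final profile is
$$U_k=-4(k-1)-2x/L\ \text{ on }[0,L],\qquad U_k=-4(k-1)\ \text{ on the main arc}.$$
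Round $j$ sweeps the region between $U_{j-1}$ and $U_j$.

*Rounds $j<k$.* Let $2^i$ be the largest power of two dividing $j$. The region splits into an upper and a lower layer, each of thickness
$$d=\tfrac12(U_{j-1}-U_j)=2+2\sum_{l<i}2^l\beta_l-2^{i+1}\beta_i .$$
Thus $d=2$ on the main arc and the feet, $d=2^{l+1}$ at $\xi_l$ for $l\le i$, and $d=0$ for $\xi\ge\xi_{i+1}$. On each side of the bump, cut each layer into these blocks:

- the foot, of size $1$;
- zone $l$ for each $l<i$, of size $2^l$;
- the parts of zone $i$ where $H\le d\le2H$, of size $H$, for $H=2^i,2^{i-1},\dots,2$;
- the part of zone $i$ where $d\le2$, of size $1$.

A block of size $H$ in zone $i$ has length $O(2^iH)$.

The sensor starts at $x=0$. It sweeps the upper blocks out to $\xi_{i+1}$, and the lower blocks on the way back. It then crosses the main arc with zero tilt, covering $-4j+2\le y\le-4j+4$. It treats the other side of the bump in the same way, and returns along the main arc, covering $-4j\le y\le-4j+2$. Both long passes extend $11$ beyond each end of the main arc. The connecting moves have length $O(1)$.

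*Round $k$.* The sensor sweeps a single layer from $x=0$ to $x=L$. The feet are blocks of size $1$, and the intervals of zone $l\le n$ are blocks of size $2^l$. The sensor finishes with zero tilt at $(L,-4(k-1)-1)$.

**Lemma 4.** *At the time $t_0$ when round $k$ ends, all undetected evaders are below $U_k$. Moreover $t_0\le5k$, and the mean $\bar U$ of $U_k$ satisfies $-1\le t_0+\bar U\le O(B/R)$.*

*Proof.* *Time.* By Lemma 3, the length of a round $j<k$ exceeds half the area between its profiles by $O((i+1)2^i)$. Each value of $i$ occurs $2^{n-1-i}$ times. The excess in round $k$ is $O(k\ln k+L/k)$. So the total length through round $j$ is
$$\Lambda_j\le-\tfrac12\int U_j+O(B). \tag{11}$$

By (1) and (6), each round lasts less than $5$. By (11), round $j<k$ ends by time $4j+1$. The long passes therefore have $s-R=t+y\le4$, and their speed is $\pi R(1-O(1/R))$. Their total length is $O(kR)$. The rest of the path has length $O(kL)$ and speed $\pi R(1-O(k/R))$. Hence
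$$\pi Rt_0\le\Lambda_k+O(k)\le-\pi R\,\bar U+O(B).$$
The long passes alone take time at least $4(k-1)-o(1)$, which gives the lower bound on $t_0+\bar U$.

*Correctness.* Fix an undetected evader. Its abscissa changes by at most $10$ per round. Let $E_j=y-U_j(x)$ at the end of round $j$, so that $E_0\le0$. Call the evader *treated* in a round if it ends that round over the main arc or over one of that round's blocks. We show by induction that $E_j\le0$ whenever it is treated in round $j$. Every evader is treated in round $k$, so this suffices.

Suppose that it ends round $j$ over the main arc or a foot. Then $j=1$ or it was treated in round $j-1$, so $E_{j-1}\le0$. On the main arc the claim follows. For $j<k$, the two long passes force $y\le-4j$. For $j=k$, it is enough that $y$ never increases.

Suppose that it ends round $j$ in zone $l$. Let $j'$ be the largest multiple of $2^{l+1}$ less than $j$. Since round $j'$ the evader has moved at most $10\cdot2^{l+1}$ horizontally. So it has stayed in zone $l$ or the adjacent intervals, where $U_0,\dots,U_{k-1}$ have slopes at most $q=2P_02^{-l}$. Either $j'=0$, or round $j'$ covered those intervals. In both cases $E_{j'}\le0$.

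In each round between $j'$ and $j$, the evader is either treated or ends where the profile did not change. In the second case $E$ grows by at most $10q^2$, by Lemma 1. Hence $E_{j-1}\le10q^22^{l+1}\le2^{-l-1}$.

Consequently, if the evader ends round $j$ over a block of size $H$, then $E_{j-1}\le1/(2H)$. The nearby slopes are at most $2P_0/H$. Its drift during the round is at most $40P_0^2/H^2$. Along its path, the affine top $g$ of the upper block differs from $U_{j-1}$ by at most $40P_0/H$. So the evader is below $g+1/H$ when the sweep of that block starts.

Lemma 3 puts it below $f-1/H$, and Lemma 1 keeps it below $f$ for the rest of the round. If $j<k$, the same two lemmas then apply to the lower block. Thus $E_j\le0$. ∎

### 5.2 The Spiral Sweeps

Let $\psi:\mathbb R\to\mathbb R$ agree with $U_k$, read periodically, on $(L,L+2\pi R]$. Extend it by $\psi(x+2\pi R)=\psi(x)-2$. It is continuous and flat except for one ramp of slope $-2/L$ per revolution.

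Put $\omega=4/L$, and use the drifting abscissa $\zeta=x-\omega(t-t_0)$. By Lemma 1, an evader with $s\ge R/2$ satisfies
$$\frac{d}{dt}\big(y-\psi(\zeta)\big)\le2\psi'^2-\omega|\psi'|\le0. \tag{12}$$

The sensor now has zero tilt. Its center is at $\zeta=z$, $y=\psi(z)-1$, where $z$ starts at $L$ and
$$\dot z=\frac{v'}{(1+\psi'(z)^2)\,s/R},\qquad v'=v-9/L.$$
We will see that $s=R+O(1)$. The true velocity has components $(s/R)(\dot z+\omega)$ and $1+\psi'\dot z$. Since $\psi'\le0$, its norm is at most $2\omega+\sqrt{v'^2+1}\le v$.

*No evader escapes.* We claim that an undetected evader has $y\le\psi(\zeta)$ for every lift $\zeta\le z+2\pi R$ of its abscissa. This holds at $t_0$ by Lemma 4. It is trivial whenever the evader has $s\le R/2$, so it suffices to argue from the last such time, if any.

By (12), the inequality for a given lift persists once it holds. When a new lift reaches $z+2\pi R$, the evader is on the sensor's ray, and the previous lift gives $y\le\psi(z)$. As the evader is undetected, $y<\psi(z)-2=\psi(z+2\pi R)$. This proves the claim. In particular, no evader is farther from the origin than the outer tip.

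*The region shrinks.* Let
$$w=t+\frac1{2\pi R}\int_z^{z+2\pi R}\psi ,$$
whose initial value is $t_0+\bar U$. The center has $s-R=w+\chi(z)$, where $\chi$ is periodic, has mean zero, and satisfies $|\chi|\le1$. Therefore
$$\frac{dw}{dz}=\frac{1+\psi'^2}{v'}\Big(1+\frac{w+\chi}{R}\Big)-\frac1{\pi R}.$$
While $w$ is bounded, it varies by $O(1/R)$ in a revolution. Also $\int\psi'^2=4/L$ over a revolution. So each revolution changes $w$ by
$$\frac{2\pi w-2\Delta+O(1/L)}{v'}. \tag{13}$$

We stop after the first revolution that ends with $w\le-C_4$, where $C_4$ is fixed in Section 5.3. By (1) and Lemma 4, a large $C$ in Theorem 2 makes the error $O(1/L)$ at most $\Delta$, and the initial $w$ at most $\Delta/(4\pi)$.

Then $\Delta/(2\pi)-w$ starts at no less than $\Delta/(4\pi)$, and grows by a factor of at least $1+2\pi/v$ per revolution. In particular $w$ decreases from one revolution to the next, so $s=R+O(1)$ until we stop. Each revolution lasts $2$ plus the quantity (13), which is less than $2$. This stage therefore takes time at most $R\ln(1/\Delta)+O(R)$. It leaves the evaders within radius $R+w+2\le R-C_4+2$.

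### 5.3 The End Game

Ordinary spiral sweeps, as in [1], now suffice. Suppose that the evaders are within radius $a$, where $20\le a\le R$, and that the sensor is within distance $O(1)$ of that circle. Restart the clock.

Move the sensor radially until its outer tip is at radius $a+t$. Keep the tip at that growing radius while circling through the angle $2\pi+4/a$ with tangential speed $v-1$. For a constant $C_5$, this takes a total time
$$\tau\le2(a+C_5)/R\le3.$$

An evader that ends beyond radius $a-2+\tau$ had radius in $[a-2+t,a+t]$ throughout. Its polar angle changed by at most $3/(a-2)\le4/a$, so the sensor met it. We may thus replace $a$ by $a-2+\tau$.

Take $C_4=C_5+3$. Then $R-C_5-a$ starts at no less than $1$, and each sweep multiplies it by at least $1+2/R$. Each sweep lasts less than $2$. So $a<20$ after a time of at most $R\ln R+O(R)$.

Finally, sweep the square $[-22,22]^2$, in Cartesian coordinates, along all horizontal lines of integer height, with the sensor vertical. This takes time $O(1/R)$. Every remaining evader stays within $3/4$ of one of these lines and is detected.

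The three stages take total time at most $R\ln(R/\Delta)+O(R)$. Evaders stay within radius $R+5k$ during the first stage, and within $R+O(1)$ afterwards. The sensor never needs to turn by more than $O(1)$ per unit length. This proves Theorem 2. ∎

## 6 Comparison of Sweep Protocols

The critical speed of the improved spiral in [1] solves
$$(R-1)\Big(\exp\frac{2\pi+\beta}{\sqrt{v^2-1}}-1\Big)=\frac{2v}{v+1},\qquad \sin\beta=\frac{2v}{(v+1)(R-2)}.$$
Expanding gives $v=(\pi R+1)(1+1/v)+O(1/R)=\pi R+2+O(1/R)$. This agrees with the value $33.4294$ reported there for $R=10$.

For a circuit of spiral and straight sections, the type used in [3], the following estimate is ours and serves only for comparison. Take one revolution from radius $R-1$ to $R+1$, and close it with a segment tangent to the spiral. The segment subtends an angle $\vartheta\sim2/\sqrt R$. The length of the circuit exceeds $2\pi R$ by about $\int_0^\vartheta(2-R\theta^2/2)\,d\theta\sim\frac83R^{-1/2}$. The circuit must be completed in time $2$, in which the wavefront crosses the sensor's width.

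| Protocol | Speed, in units of $V_T$ |
|---|---|
| Circular [2] | $2\pi R+O(1)$ |
| Drifting spiral [1] | $2\pi R-\pi+O(1/R)$ |
| Improved spiral [1] | $\pi R+2+O(1/R)$ |
| Spiral closed by a tangent (estimate above) | $\pi R+(\frac43+o(1))R^{-1/2}$ |
| **Ramped spiral (Theorem 2)** | $\pi R+O((\ln R/R)^{2/3})$ |
| Every protocol (Theorem 1) | at least $\pi R-O(\ln R/R)$ |

For a fixed $\Delta\in(0,2)$ and large $R$, both protocols of [1] are below their critical speeds. The ramped spiral succeeds there, within a factor $1+O(1/\ln R)$ of the least possible time.

## 7 Conclusions

For large regions, the speed needed above the area bound falls from about $2V_T$ to $O((\ln R/R)^{2/3})V_T$. From that speed up to $V_{LB}+2V_T$, the same protocol has optimal search time to leading order. The gain comes from deep zigzag cuts, which reshape the evader region while wasting little of the sensor's capacity.

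Two questions remain open. The first is the true order of the optimal $\Delta$, which our bounds place between $-O(\ln R/R)$ and $O((\ln R/R)^{2/3})$. The second is whether a line sensor that can only turn slowly can also beat the order $R^{-1/2}$.
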